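# Inference for the Maximal Association between Multiple Predictors and a Survival Outcome under Predictor-Dependent Censoring

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Luedtke and McKeague obtained a normal limit for an estimator of the largest marginal slope between $p$ predictors and a right-censored outcome. Their theorem requires censoring to be independent of both outcome and predictors, and $\log p=o(n^{1/4})$. This paper constructs an estimator with the same limit when censoring depends on the predictors. Only the censoring mechanism is modeled, through an arbitrary baseline and a function class subject to an entropy condition. The conditional distribution of the survival time need not be estimable. Under independent censoring, no growth condition on $p$ is needed. Under an $s$-sparse Cox model for censoring, $s\log(n\vee p)=o(\sqrt n)$ suffices, and for $p\ge n^{1+\iota}$ no method can weaken this condition. The asymptotic variance is at most that of augmented inverse weighting with the true censoring distribution and a user-supplied working regression.

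## 1 Introduction

Genomic studies routinely screen very many markers for association with a survival time. The same markers may also predict who leaves the study early. Weighting by the Kaplan–Meier estimator, as in Koul, Susarla and Van Ryzin (1981), can then mistake an association with censoring for an association with survival.

Let $T$ be a log survival time and $\mathbf U=(U_1,\dots,U_p)$ the predictors. The target is the largest slope among the marginal accelerated failure time fits,
$$\Psi=\max_{k\le p}|\Psi_k|,\qquad \Psi_k=\operatorname{Cov}(U_k,T)/\operatorname{Var}(U_k).$$
Huang, Luedtke and McKeague (2023; henceforth HLM) adapted the stabilized one-step method of Luedtke and van der Laan (2018) to this problem. Their Theorem 4.1 gives a normal limit at rate $\sqrt{n-q_n}$, where $q_n\asymp n$ observations form an initial sample. It assumes that censoring is independent of $(T,\mathbf U)$, that $\log p=o(n^{1/4})$, that a linear residual-life regression is consistent and stable under selection, and that the leading slopes are separated from the rest. The extension to mediation by Huang, Liu and McKeague (2024) keeps the same censoring and dimension conditions.

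We keep the separation condition and improve the theorem in four ways.

1. Censoring may depend on the predictors, with no model for $T$ given $\mathbf U$.
2. The growth condition on $p$ is replaced by a condition on the size of the censoring model. It is void under independent censoring, and reads $s\log(n\vee p)=o(\sqrt n)$ for an $s$-sparse Cox model.
3. That threshold is sharp over all methods when $p\ge n^{1+\iota}$ for some $\iota>0$.
4. Consistency and stability of the regression are dropped, and $q_n=o(n)$ is allowed. A consistent regression, with no rate, is enough for efficiency.

The obstacle is bias. Doubly robust analyses bound it by the product of the errors in the censoring fit and the outcome fit (van der Laan and Robins, 2003; Westling et al., 2024). If the outcome regression cannot be estimated, this bound is of first order in the censoring error. We instead train the augmentation term to cancel the bias in every direction in which the censoring fit could be wrong. A martingale identity shows that the cost depends on censoring survival functions and not on their derivatives, so the baseline needs no smoothness. A pairwise contrast estimates the censoring distribution in the matching norm.

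The closest precedents concern uncensored data. Wang and Shah (2024) debias inverse propensity weighting under a sparse logistic model with arbitrary outcome regression. Hirshberg and Wager (2021) balance a convex class of regressions. Gu, Yin, Cai and Fan (2026) and Gu (2026) obtain a squared stochastic error for general classes in the partial linear model and related problems. The principle that one nuisance model can suffice comes from this literature. Here the nuisance is a conditional distribution in continuous time, itself censored by an outcome of unknown law, and the target is selected from the data. For survival data, Xu et al. (2026) develop calibrated high-dimensional estimators in discrete time, with a covariate-free working model for censoring.

Several tools are also borrowed. Our training rule is a form of defensive forecasting (Vovk, Takemura and Shafer, 2005), with the minimax step of Lee et al. (2022). Calibration against a class of propensity ratios appears in Kim et al. (2022). Estimation by pairwise contrasts follows Baraud, Birgé and Sart (2017). Kim and Ramdas (2025) use sample splitting to remove dimension conditions in a related selection problem. The lower bound uses a sparse mixture, as in Cai and Guo (2017).

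Section 2 sets out the model, Section 3 treats one slope, and Section 4 gives the main results. Section 5 discusses limitations. All proofs are in the Appendix.

## 2 Preliminaries

We observe $n$ independent copies of $O=(X,\delta,\mathbf U)\sim P$, where $X=T\wedge C$ and $\delta=1(T\le C)$. The outcome is truncated at the end of follow-up $\tau$. A known constant $M\ge1$ is fixed, and everything else, including $P$, may depend on $n$. Constants in $\lesssim$ and $O(\cdot)$ depend only on $M$. The symbols $P$ and $E$ integrate over a new subject with estimates held fixed, while $\Pr$ and $\mathbb E$ refer to the sample.

Put $\mu_k=EU_k$, $v_k=\operatorname{Var}(U_k)$ and $\alpha=ET$. The full-data influence function of $\Psi_k$ is
$$\mathrm{IF}_k=(U_k-\mu_k)\{T-\alpha-\Psi_k(U_k-\mu_k)\}/v_k.$$

**(B.1)** $-M\le T\le\tau\le M$, and $\mathbf U$ lies in a known set $\mathcal U\subseteq[-M,M]^p$. All of $v_k$, $\operatorname{Var}(\mathrm{IF}_k)$ and $P(X\ge\tau)$ are at least $1/M$.

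**(B.2)** $C$ and $T$ are independent given $\mathbf U$, and for $t\le\tau$,
$$G(t\mid\mathbf u):=P(C\ge t\mid\mathbf U=\mathbf u)=g(\kappa(t),\mathbf u).$$
The baseline $\kappa$ is an unknown continuous nondecreasing function into $[0,1]$ with $\kappa(-\infty)=0$. The function $g$ is an unknown member of a known class $\mathcal G_n$, whose members satisfy $g(0,\mathbf u)=1$, $g\ge1/M$, and
$$(y-x)/M\le g(x,\mathbf u)-g(y,\mathbf u)\le M(y-x),\qquad 0\le x\le y\le1.$$

Let $H_n(x)$ be the log covering number of $\mathcal G_n$ at radius $x$ in the supremum norm.

**(B.3)** The tuning sequences $q=q_n$ and $\varepsilon=\varepsilon_n\ge q^{-1/3}$ satisfy
$$\int_0^\varepsilon\sqrt{H_n(x)}\,dx\le\sqrt q\,\varepsilon^2,\qquad \sqrt n\,\varepsilon^2\to0,\qquad n-q\to\infty.$$

In the following examples $L$ is fixed and $M$ is large in terms of $L$.

**Example 1 (independent censoring).** Any continuous $G$ with $G(\tau)\ge e^{-L}$ arises from $g(x,\mathbf u)=e^{-Lx}$. Then $H_n=0$, and (B.3) holds for every $p$ if $q/n^{3/4}\to\infty$ and $n-q\to\infty$.

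**Example 2 (sparse Cox censoring).** Let $\mathcal U=[-L,L]^p$ and
$$G(t\mid\mathbf u)=\exp\{-\Lambda(t)e^{\beta^\top\mathbf u}\},\qquad \Lambda(\tau)\le L,\quad\|\beta\|_1\le L,\quad\|\beta\|_0\le s,$$
with $\Lambda$ continuous and $s\ge1$. Here $H_n(x)\lesssim s\log(2p/x)$ for $x\le1$, so we may take $\varepsilon^2\asymp q^{-2/3}+s\log(n\vee p)/q$. If $s\log(n\vee p)=o(\sqrt n)$, then (B.3) holds for $q=\lfloor n/2\rfloor$ and also for some $q=o(n)$. No eigenvalue condition on the predictors is needed.

For a bounded function $h(t,\mathbf u)$, define
$$V_k(h)=\operatorname{Var}(\mathrm{IF}_k)+E\left[\frac{(U_k-\mu_k)^2}{v_k^2}\int_{-\infty}^T\{T-h(t,\mathbf U)\}^2\,d_t\frac1{G(t\mid\mathbf U)}\right].$$
This is the variance of augmented inverse weighting with the true $G$ and working regression $h$. Its minimum, at $h=E[T\mid\mathbf U,T>t]$, is the information bound for $\Psi_k$ (van der Laan and Robins, 2003). Under independent censoring, $h=E[T\mid U_k,T>t]$ gives the single-predictor bound targeted by HLM, which can be larger.

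## 3 Estimation of a single slope

Put $r=\lfloor q/8\rfloor$ and $\zeta=r^{-2/3}$, so that $\zeta\lesssim\varepsilon^2$. A *training run* uses four disjoint blocks of $r$ observations. We write $\mathbb P_r$ for the average over the block in use.

### 3.1 Grouping of time

Let $r_0=\lceil r^{1/3}\rceil$. Order the censored times in block 1, and let $t_1<\dots<t_{J-1}$ be every $r_0$th of them. Set $t_0=-\infty$ and $t_J=\tau$, so $J\le2/\zeta$. Define $a(t)=\max\{j:t_j\le t\}$ and $A=a(X)$.

An *array* is a function $f=(f_0,\dots,f_J)$ of $\mathbf u$. We write $\Delta f_j=f_{j+1}-f_j$, and $\|f\|$ for the supremum of $|f_j(\mathbf u)|$. Let $\mathcal C$ consist of the arrays $F_j(\mathbf u)=g(\kappa_j,\mathbf u)$ with
$$g\in\mathcal G_n,\qquad 0=\kappa_0\le\dots\le\kappa_J\le1,\qquad\Delta\kappa_j\le16M^2\zeta.$$
The true array is $G^\circ_j(\mathbf u)=G(t_j\mid\mathbf u)$. For $l\ge0$, let $\mathcal C_l\subseteq\mathcal C$ be a smallest $\gamma_l$-net of $\mathcal C$, where
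$$\gamma_l=2^{-l}\varepsilon,\qquad\text{and put}\qquad K_l=2\log|\mathcal C_l|+l+2+r\varepsilon^2.$$

Block 1 also supplies the sample mean $\hat\mu_k$ and the sample variance $\hat v_k$, the latter raised to $1/M$ if it is smaller. Finally, it supplies any working regression $\hat h_k(t,\mathbf u)$ that is bounded by $M$ and has total variation in $t$ at most $2M$. The choice $\hat h_k=0$ is allowed. Write $h_j(\mathbf u)=\hat h_k(t_{j+1},\mathbf u)$.

### 3.2 Estimation of $G$

Let $N_j=1(A=j,\delta=0)$ and $B=A+1-\delta$. For $F,F'\in\mathcal C$, put $D=\log(F/F')$ and $\bar D_j=(D_j+D_{j+1})/2$, and define the antisymmetric contrast
$$\xi(F,F')=\sum_{j<B}\bar D_j\{N_j+\tfrac12\Delta(\log FF')_j\}.$$
Using block 2, choose $\hat G$ in a countable dense subset of $\mathcal C$ to minimize $\sup_{F'\in\mathcal C}\mathbb P_r\xi(F,F')$ over $F$, to within $\varepsilon^2$.

### 3.3 Training the synthetic response

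Let $\mathcal M$ be the set of nondecreasing vectors $m=(m_0,\dots,m_{J-1})\in[-M,M]^J$. Fix $k$ and put $z=(u_k-\hat\mu_k)/(2M)$. We use the augmented response of Rubin and van der Laan (2007) in grouped form,
$$Y=\frac{\delta X+(1-\delta)\bar m_A}{\hat G_A}-\sum_{j<A}\bar m_j\,\Delta(1/\hat G)_j,\tag{1}$$
with a function $\bar m:\mathcal U\to\mathcal M$ learned as follows.

Form a finite dictionary of arrays. Level $0$ contains $\pm z(F-\hat G)/(M\hat G)$ for $F\in\mathcal C_0$. Each level $l\ge1$ with $K_l\le r$ contains
$$\pm\frac{\sqrt{K_l/r}}{3\gamma_l}\,\frac{z(F-F')}{M\hat G},\qquad F\in\mathcal C_l,\quad F'\in\mathcal C_{l-1},\quad\|F-F'\|\le3\gamma_l.$$
Every entry $\rho$ has $\rho_0=0$ and $\|\rho\|\le1$. An entry at level $l$ receives initial weight $w_\rho=e^{-K_l}$. These weights sum to less than $1/2$.

For $t\in[-M,\tau]$, with dependence on $\mathbf u$ suppressed, define
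$$\ell_\rho(m,t)=\frac1{4M}\sum_{j<a(t)}(t-m_j)\Delta\rho_j,\qquad \mathcal V(m,t)=\frac{z^2}{4M^3}\sum_{j<a(t)}(t-m_j)^2\Delta(1/\hat G)_j.$$
The first measures bias in direction $\rho$. The second lies in $[0,1]$ and measures variance. Introduce the gains
$$\Gamma_\rho=\tfrac16\{\ell_\rho+\ell_\rho^2-\rho_{a(t)}^2\},\qquad \Gamma_{\rm v}=r^{-1/2}\{\mathcal V(m,t)-\mathcal V(h,t)\}-r^{-1},$$
and give $\Gamma_{\rm v}$ initial weight $1/2$. Let $\pi$ index all the gains.

Pass through block 3 in order. Before its $i$th observation, let $m^{(i)}(\mathbf u)$ be the least-norm minimizer over $\mathcal M$ of
$$\sup_{t\in[-M,\tau]}\ \sum_\pi w_\pi^{(i)}\exp\{\Gamma_\pi(m,t,\mathbf u)\}.\tag{2}$$
After seeing that observation, update the weights by
$$w_\pi^{(i+1)}=w_\pi^{(i)}\exp\{\omega_i\Gamma_\pi(m^{(i)}(\mathbf U_i),X_i,\mathbf U_i)\},\qquad\omega=\frac{\delta}{M\hat G_A}\in[0,1].$$
Censored observations leave the weights unchanged. Finally, set $\bar m=r^{-1}\sum_{i\le r}m^{(i)}$.

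### 3.4 One-step estimator

On block 3 also compute $\hat\alpha=\mathbb P_r[\delta X/\hat G_A]$ and $\hat\psi_k=\mathbb P_r[(U_k-\hat\mu_k)\delta X/\hat G_A]/\hat v_k$. The one-step score is
$$\phi_k(O)=\hat\psi_k+\frac{U_k-\hat\mu_k}{\hat v_k}\{Y-\hat\alpha-\hat\psi_k(U_k-\hat\mu_k)\}.$$
It always satisfies $|\phi_k|\lesssim1$. Let $\hat\sigma_k^2$ be its sample variance on block 4, raised to $1/(2M)$ if it is smaller.

**Theorem 3.1.** *Assume (B.1)–(B.3). There are a constant $c_0=c_0(M)$ and an event $\mathcal E$, the same for all $k$, with $\Pr(\mathcal E)\to1$ and*
$$\Pr\{\mathcal E,\ |P\phi_k-\Psi_k|>c_0(\varepsilon^2+x/r)\}\le c_0e^{-x}\qquad(k\le p,\ x\ge1)\tag{3}$$
*for all large $n$. Moreover,*
$$\max_k\mathbb E|\hat\sigma_k^2-\operatorname{Var}_P\phi_k|\to0,\qquad\max_k\mathbb E\{\hat\sigma_k^2-V_k(\hat h_k)\}_+\to0.\tag{4}$$

## 4 Stabilized one-step estimator

Carry out two training runs on disjoint parts of $O_1,\dots,O_q$. The first produces $(\phi_k,\hat\sigma_k,\hat h_k)$. The second produces scores $\tilde\phi_k$, which are used only for selection.

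For $q\le i<n$, let $\tilde\Psi_{ik}$ be the average of $\tilde\phi_k$ over block 4 of the second run together with $O_{q+1},\dots,O_i$. Choose $(k_i,\varsigma_i)$ to maximize $\varsigma\tilde\Psi_{ik}$ over $k\le p$ and $\varsigma=\pm1$. Define
$$S_n=\frac{\bar\sigma_n}{n-q}\sum_{i=q}^{n-1}\frac{\varsigma_i\phi_{k_i}(O_{i+1})}{\hat\sigma_{k_i}},\qquad\frac1{\bar\sigma_n}=\frac1{n-q}\sum_{i=q}^{n-1}\frac1{\hat\sigma_{k_i}}.$$

Put $\eta_n=\sqrt{\log(n\vee p)/q}$. Two-sided intervals use the following separation condition, in which $c=c(M)$ is sufficiently large.

**(B.4)** For some $d_n=o(n^{-1/2})$, each of the $2p$ numbers $\Psi\pm\Psi_k$ is either at most $d_n$ or at least $c\eta_n$.

This follows from HLM's signal strength condition (A.8). It always holds under the global null $\Psi=0$.

**Theorem 4.1.** *Assume (B.1)–(B.3).*

*(a) There are random variables $Z_n\xrightarrow{d}\mathcal N(0,1)$ and $\mathrm{Reg}_n\ge0$ such that*
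$$\sqrt{n-q}\,\bar\sigma_n^{-1}(S_n-\Psi)=Z_n-\mathrm{Reg}_n.$$
*In particular, Wald lower confidence bounds for $\Psi$ are asymptotically valid.*

*(b) If (B.4) also holds, then*
$$\sqrt{n-q}\,\bar\sigma_n^{-1}(S_n-\Psi)\xrightarrow{d}\mathcal N(0,1).$$

*(c) $\bar\sigma_n$ is bounded away from zero and infinity, and*
$$\bar\sigma_n^2\le\frac1{n-q}\sum_{i=q}^{n-1}V_{k_i}(\hat h_{k_i})+o_p(1).$$

Since $P$ may vary with $n$, these conclusions are uniform over the distributions satisfying the assumptions.

**Remark 4.2 (comparison with HLM).** Example 1 covers HLM's setting, whose proofs also use bounded times. The efficient variance lies between $\operatorname{Var}(\mathrm{IF}_k)$ and $M\operatorname{Var}(\mathrm{IF}_k)$, so our lower bound on $\operatorname{Var}(\mathrm{IF}_k)$ amounts to theirs on the efficient variance. If $\hat h_k$ is consistent for the single-predictor regression, uniformly in $k$, then (c) gives a variance no larger than the one they target.

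Suppose also that one signed slope leads all others by $c\eta_n$, and that its working regression is $L_2$-consistent for $E[T\mid\mathbf U,T>t]$ under the measure defining $V_k$. With $q=o(n)$, the estimator then attains the information bound based on all $n$ subjects and all $p$ predictors. The price of a smaller $q$ is a larger gap $c\eta_n$.

The next result shows that the condition in Example 2 cannot be relaxed. Take $\tau=1$, $L\ge2$ and $M$ large. Let $\mathcal P_n$ contain the distributions of that example that satisfy (B.1), $\Psi_1\ge1/5$, and $\Psi_k=0$ for $k\ge2$. The best predictor is known throughout this class.

**Theorem 4.3.** *Suppose $p\ge n^{1+\iota}$ and $s\log p\ge\iota\sqrt n$ for a fixed $\iota\in(0,1)$. There are distributions $P_n^0\in\mathcal P_n$, with independent censoring, for which the following holds. If statistics $\hat\Psi_n$ and $\widehat{\rm se}_n>0$ satisfy*
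$$(\hat\Psi_n-\Psi)/\widehat{\rm se}_n\xrightarrow{d}\mathcal N(0,1)$$
*along every sequence in $\mathcal P_n$, then $\sqrt n\,\widehat{\rm se}_n\to\infty$ in probability under $P_n^0$.*

Thus, for $p\ge n^{1+\iota}$, a uniformly normal pivot with standard error $O_p(n^{-1/2})$ exists over $\mathcal P_n$ **if and only if** $s\log p=o(\sqrt n)$. Allowing censoring to depend on one unknown predictor already limits the dimension to $\log p=o(\sqrt n)$.

The nets of Section 3 can be exponentially large. For Cox censoring they can be avoided when a good initial estimate is available.

**Proposition 4.4.** *In Example 2, assume (B.1), and let $\varepsilon^2=s\eta_n^2+(\log n/q)^{2/3}=o(n^{-1/2})$ and $n-q\to\infty$. Suppose block 1 gives $\hat\beta$ with $\|\hat\beta\|_1\le L$ such that, with probability tending to one,*
$$\|\hat\beta-\beta\|_1\lesssim s\eta_n,\qquad E\{(\hat\beta-\beta)^\top\mathbf U\}^2\lesssim s\eta_n^2.$$
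*Let $\hat\Lambda$ be the Breslow estimator on block 2, capped at $L$, and set $\hat G_j=\exp\{-\hat\Lambda(t_j)e^{\hat\beta^\top\mathbf u}\}$. Use the dictionary*
$$\pm c_1\eta_nze^{\hat\beta^\top\mathbf u}\hat\Lambda(t_j)u_{k'}\quad(k'\le p),\qquad\pm c_1\varepsilon ze^{\hat\beta^\top\mathbf u}1(j\in I),$$
*where $I$ ranges over the intervals of $\{1,\dots,J\}$ and the constant $c_1>0$ makes all norms at most one. Give the two types weights $1/(8p)$ and $1/(8J^2)$. Then Theorem 4.1 remains true.*

These are the usual rates for the Cox lasso under restricted eigenvalue conditions (Huang et al., 2013). The sum in (2) is convex in $t$ on each cell, so only cell endpoints matter. This version therefore consists of polynomially many convex programs of polynomial size.

## 5 Discussion

Apart from the separation needed for two-sided intervals, the number of predictors limits normal calibration only through the complexity of the censoring mechanism. The outcome regression affects the variance alone.

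The results concern a new estimator and make no claim about HLM's estimator outside their assumptions. The censoring model must be correct, and $M$ must be supplied. Even the version in Proposition 4.4 costs more to compute than HLM's method. We have not optimized the sample splitting or studied finite-sample performance.

## Appendix

Throughout, $n$ is large enough that $\varepsilon\le1$.

## A Proof of Theorem 3.1

**Grouped censoring.** Suppose $G^\circ\in\mathcal C$. Let $\delta^*=1\{a(T)\le a(C)\}$. A star marks a quantity computed with $(\delta^*,\delta^*T)$ in place of $(\delta,\delta X)$. The index $A$ is unchanged. The two indicators differ only if $T$ and $C$ share a cell below $\tau$, so
$$P(\delta\ne\delta^*\mid T,\mathbf U)\lesssim\zeta.\tag{5}$$
Given $(T,\mathbf U)$, the event $\{A\ge j\}$ has probability $G_j^\circ$ for $j\le a(T)$. Also $\{j<B^*\}=\{a(T)>j,\ a(C)\ge j\}$. Hence, with $\lambda_j=1-G^\circ_{j+1}/G^\circ_j$, the variables
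$$e_j=1(j<B^*)(N_j^*-\lambda_j)\tag{6}$$
are martingale differences given $(T,\mathbf U)$, with variances $1\{j<a(T)\}G_j^\circ\lambda_j(1-\lambda_j)$.

Let $\mathcal E$ be the event that $G^\circ\in\mathcal C$ and the bounds of Lemma E.2 hold. By Lemmas E.1 and E.2, $\Pr(\mathcal E)\to1$. We work on $\mathcal E$ from now on. Put $W=G(T\mid\mathbf U)/\hat G_{a(T)}$. Then $1/M\le W\le M$, and for bounded $f$,
$$M\,P[\omega f(X,\mathbf U)]=E[Wf(T,\mathbf U)],\qquad E(W-1)^2\lesssim\varepsilon^2.\tag{7}$$

**Bias of the response.** Take the conditional mean of $Y^*$ in (1). The first part contributes $T(G^\circ/\hat G)_{a(T)}$. For $j<a(T)$, the coefficient of $\bar m_j$ is
$$\frac{G_j^\circ-G_{j+1}^\circ}{\hat G_j}-G^\circ_{j+1}\Delta(1/\hat G)_j=-\Delta(G^\circ/\hat G)_j.$$
Therefore
$$E[Y^*-T\mid T,\mathbf U]=\sum_{j<a(T)}(T-\bar m_j)\Delta(G^\circ/\hat G)_j.$$
Write $\ell_\rho$ for $\ell_\rho(\bar m,T)$, and let $\rho^\circ=z(G^\circ-\hat G)/(M\hat G)$. By (5),
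$$E[z(Y-T)]=4M^2E\ell_{\rho^\circ}+O(\zeta).\tag{8}$$

Choose $F^l\in\mathcal C_l$ within $\gamma_l$ of $G^\circ$. Then $\rho^\circ=\sum_{l\ge0}\rho^l$, where
$$\rho^0=\frac{z(F^0-\hat G)}{M\hat G},\qquad\rho^l=\frac{z(F^l-F^{l-1})}{M\hat G}\quad(l\ge1).$$
These arrays do not depend on block 3. Apply Lemma E.4 to the corresponding dictionary entry at each level $l$, with $x+l$ in place of $x$. The total failure probability is at most $4e^{-x}$.

At level $0$, we have $E(\rho^0_{a(T)})^2\lesssim\varepsilon^2$ by Lemma E.2 and $K_0\lesssim r\varepsilon^2$ by Lemma E.1. Hence
$$|EW\ell_{\rho^0}|+E\ell_{\rho^0}^2\lesssim\varepsilon^2+x/r.$$
At a level $l\ge1$ with $K_l\le r$, the entry has squared norm at most $K_l/r$. Undoing its scaling and using $K_l\ge l\vee r\varepsilon^2$ gives
$$|EW\ell_{\rho^l}|\lesssim\frac{\gamma_l}{\sqrt{K_l/r}}\,\frac{K_l+x}{r}\le\gamma_l\sqrt{K_l/r}+2^{-l}x/r.$$
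The same bound holds if $K_l>r$, because $|\ell_{\rho^l}|\le3\gamma_l$ by Lemma E.3. Sum over $l$ using Lemma E.1. Since $|\ell_{\rho^\circ}-\ell_{\rho^0}|\le\varepsilon$, we obtain
$$|EW\ell_{\rho^\circ}|+E\ell_{\rho^\circ}^2\lesssim\varepsilon^2+x/r.$$
By Cauchy–Schwarz and (7), $|E(W-1)\ell_{\rho^\circ}|$ obeys the same bound. Thus (8) gives
$$|E[z(Y-T)]|\lesssim\varepsilon^2+x/r.\tag{9}$$

**Bias of the slope.** By Hoeffding's inequality and (7), outside an event of probability $O(e^{-x})$ the errors of $\hat\mu_k,\hat v_k,\hat\alpha,\hat\psi_k$ are all $O(\varepsilon+\sqrt{x/r})$. Direct calculation gives
$$P\phi_k-\Psi_k=(\hat\psi_k-\Psi_k)\Big(1-\frac{v_k}{\hat v_k}\Big)+\frac{(\mu_k-\hat\mu_k)(\alpha-\hat\alpha)-\hat\psi_k(\mu_k-\hat\mu_k)^2+2M\,E[z(Y-T)]}{\hat v_k}.$$
Together with (9), this proves (3).

**Variance.** Take $x=\log n$. The $o(1)$ terms and exceptional probabilities below are uniform in $k$. Let $Y^\circ$ be $Y^*$ with $G^\circ$ in place of $\hat G$. Since $\bar m$ is monotone, summation by parts gives $|Y^*-Y^\circ|\lesssim R$, with $R$ as in Lemma E.2. So $P(\phi_k-\phi_k^\circ)^2=o(1)$, where
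$$\phi_k^\circ=\Psi_k+\mathrm{IF}_k+(U_k-\mu_k)(Y^\circ-T)/v_k.$$
Telescoping shows that $Y^\circ-T=-\sum_j(T-\bar m_j)e_j/G^\circ_{j+1}$. By (6),
$$\operatorname{Var}\phi_k^\circ=\operatorname{Var}(\mathrm{IF}_k)+E\Big[\frac{(U_k-\mu_k)^2}{v_k^2}\sum_{j<a(T)}(T-\bar m_j)^2\Delta(1/G^\circ)_j\Big]\ge\frac1M.\tag{10}$$
Chebyshev's inequality on block 4 and boundedness now give the first part of (4).

The sequence $(T-\bar m_j)^2$ has bounded variation in $j$. By summation by parts, the expectation in (10) equals $16M^5v_k^{-2}E\mathcal V(\bar m,T)+o(1)$. The same holds with $h$ in place of $\bar m$. Lemma E.4 and (7) give $E\mathcal V(\bar m,T)\le E\mathcal V(h,T)+o(1)$.

Finally, $\hat h_k$ has bounded variation and $1/G$ increases by $O(\zeta)$ on each cell. Replacing the sum involving $h$ by the integral in $V_k(\hat h_k)$ therefore costs $O(\zeta)$. Hence $\operatorname{Var}_P\phi_k\le V_k(\hat h_k)+o(1)$, and boundedness gives the second part of (4). ∎

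## B Proof of Theorem 4.1

Write $\sqrt{n-q}\,\bar\sigma_n^{-1}(S_n-\Psi)=\mathrm{(I)}+\mathrm{(II)}-\mathrm{Reg}_n$, where
$$\mathrm{(I)}=\sum_i\frac{\varsigma_i\{\phi_{k_i}(O_{i+1})-P\phi_{k_i}\}}{\sqrt{n-q}\,\hat\sigma_{k_i}},\qquad\mathrm{(II)}=\sum_i\frac{\varsigma_i(P\phi_{k_i}-\Psi_{k_i})}{\sqrt{n-q}\,\hat\sigma_{k_i}},$$
$$\mathrm{Reg}_n=\sum_i\frac{\Psi-\varsigma_i\Psi_{k_i}}{\sqrt{n-q}\,\hat\sigma_{k_i}}\ge0.$$

The labels $k_i$ are independent of the first training run. Consequently, any nonnegative quantities $b_k$ computed from that run satisfy $\mathbb Eb_{k_i}\le\max_k\mathbb Eb_k$. This is why no union bound over $k$ is needed.

Integrating (3) gives $\mathbb E[1_{\mathcal E}|\mathrm{(II)}|]\lesssim\sqrt n\,\varepsilon^2\to0$. Term (I) is a martingale sum with increments $O((n-q)^{-1/2})$. Its conditional variances add up to
$$\frac1{n-q}\sum_i\frac{\operatorname{Var}_P\phi_{k_i}}{\hat\sigma_{k_i}^2},$$
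which tends to one in mean by (4). A martingale array with uniformly vanishing increments and conditional variance tending to one is asymptotically standard normal (Hall and Heyde, 1980, Corollary 3.1). This proves (a).

The harmonic mean is at most the quadratic mean, so $\bar\sigma_n^2\le(n-q)^{-1}\sum_i\hat\sigma_{k_i}^2$. Now (4) gives (c).

For (b), apply (3) to the second run with $x=3\log(n\vee p)$, and take a union bound over $k$. Since the scores are bounded, with probability tending to one,
$$\max_k|P\tilde\phi_k-\Psi_k|\lesssim\varepsilon^2+\min(1,\eta_n^2)\lesssim\eta_n.$$
There are at most $np$ averages $\tilde\Psi_{ik}$, each over at least $r$ observations independent of $\tilde\phi_k$. Hoeffding's inequality therefore gives $\max_{i,k}|\tilde\Psi_{ik}-\Psi_k|\lesssim\eta_n$ with probability tending to one. On this event, $\Psi-\varsigma_i\Psi_{k_i}<c\eta_n$ for all $i$ if $c$ is large. By (B.4), these differences are at most $d_n$, so $\mathrm{Reg}_n\lesssim\sqrt n\,d_n\to0$. ∎

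## C Proof of Theorem 4.3

Let $s'=\min(s,\lceil\sqrt n/\log p\rceil)$ and $\theta^2=c_2/(s'\sqrt n)$, with a constant $c_2>0$ chosen below. Then $s'\log p\ge\iota\sqrt n$, $s'=o(\sqrt n)$ and $s'\theta\to0$.

**The distributions.** Let the predictors be independent uniform signs. For $S\subseteq\{2,\dots,p\}$, write $\Theta_S=\theta\sum_{k\in S}U_k$. When $|S|=s'$, define $P_S$ by taking $T\in\{0,1\}$ and
$$P_S(T=1\mid\mathbf U)=\tfrac12+U_1(\tfrac14+\Theta_S),\qquad G(t\mid\mathbf U)=\exp\{-\Lambda(t)e^{\Theta_S}\},$$
where $\Lambda(t)=\min\{(t+1)_+,1\}$. Censoring occurs only before time zero, so $P_S(\delta=1\mid T,\mathbf U)=\varpi(\Theta_S)$ with $\varpi(y)=\exp(-e^y)$.

Under $P_n^0$, let censoring be independent with survival function $E\exp\{-\Lambda(t)e^{\Theta_S}\}$, and let
$$P_n^0(T=1\mid\mathbf U)=\tfrac12+U_1(\tfrac14+b_n),\qquad b_n=\frac{E[\Theta_S\varpi(\Theta_S)]}{E\varpi(\Theta_S)}.$$
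These expectations do not depend on $S$. Since $\varpi'(0)=-\varpi(0)$, we have $b_n=-(1+o(1))c_2/\sqrt n$.

Under $P_S$ the first slope is $1/4$, and under $P_n^0$ it is $1/4+b_n$. All other slopes vanish. For large $n$, $\operatorname{Var}(\mathrm{IF}_k)\ge E\operatorname{Var}(T\mid\mathbf U)\ge1/8$, and all these distributions lie in $\mathcal P_n$.

**Indistinguishability.** By construction, $O^\flat=(X,\delta,U_1)$ has the same law under $P_S$ and $P_n^0$. Under $P_n^0$ it is independent of $U_2,\dots,U_p$. The likelihood ratio has the form $L_S=f(O^\flat,\Theta_S)$. Up to a normalizing factor depending on $O^\flat$, the function $f(O^\flat,y)$ equals
$$e^y\exp\{-(X+1)e^y\}\quad\text{if }\delta=0,\qquad\varpi(y)\{\tfrac12+(2X-1)U_1(\tfrac14+y)\}\quad\text{if }\delta=1.$$
Thus $f$ is $K$-Lipschitz in $y\in[-1/8,1/8]$ for an absolute constant $K$, and $E_0[L_S\mid O^\flat]=1$.

For two supports $S,S'$, put $I=S\cap S'$. Given $(O^\flat,\Theta_I)$, the ratios $L_S$ and $L_{S'}$ are independent. They have a common conditional mean, which is $K$-Lipschitz in $\Theta_I$ and has mean one given $O^\flat$. Hence
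$$E_0L_SL_{S'}\le1+K^2\theta^2|I|.$$
Choose $c_2=\iota^2/(4K^2)$, so that $e^{nK^2\theta^2}\le p^{\iota/4}$. For independent uniform supports, $\Pr(|I|\ge j)\le\{s'^2/(p-1)\}^j$, and $s'^2\le n\le p^{1-\iota/2}$. The $\chi^2$ divergence of the uniform mixture of the $P_S^{\otimes n}$ from $(P_n^0)^{\otimes n}$ is therefore at most
$$\sum_{j\ge1}(2p^{-\iota/4})^j\to0.$$

**Conclusion.** Convergence along every sequence is uniform convergence. So $Z'=(\hat\Psi_n-1/4)/\widehat{\rm se}_n$ is asymptotically standard normal under the mixture, and hence under $P_n^0$. By assumption, so is $Z=Z'+|b_n|/\widehat{\rm se}_n$. The nonnegative variable $\Phi(Z)-\Phi(Z')$ then has mean tending to zero. As $Z$ and $Z'$ are tight, $|b_n|/\widehat{\rm se}_n\to0$ in probability. ∎

## D Proof of Proposition 4.4

Let $Q(t)=P(X\le t,\delta=0)$ and $S(t)=P[1(X\ge t)e^{\beta^\top\mathbf U}]$, so that $\Lambda=\int dQ/S$ and $S\gtrsim1$. The Breslow estimator replaces $Q$ and $S$ by estimates with uniform errors $O_p(r^{-1/2})$ and $O(\varepsilon)+O_p(r^{-1/2})$. Since $1/S$ is monotone and $r^{-1/2}=o(\varepsilon)$, integration by parts gives $\sup|\hat\Lambda-\Lambda|\lesssim\varepsilon$ with probability tending to one.

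It follows that $E\max_j(\hat G_j-G_j^\circ)^2\lesssim\varepsilon^2$. This gives the conclusions of Lemma E.2, and also $E\ell_{\rho^\circ}^2\lesssim\varepsilon^2$. Lemmas E.3 and E.4 apply to the new dictionary, so it remains to bound $EW\ell_{\rho^\circ}$.

With $f_j=(\hat\Lambda-\Lambda)(t_j)$, Taylor expansion gives, uniformly in $j$,
$$G_j^\circ/\hat G_j-1=e^{\hat\beta^\top\mathbf u}\{\hat\Lambda(t_j)(\hat\beta-\beta)^\top\mathbf u+f_j\}+O\big(\varepsilon^2+\{(\hat\beta-\beta)^\top\mathbf u\}^2\big).$$
The remainder contributes $O(\varepsilon^2)$ by Lemma E.3. By Lemma E.4 with a union bound over coordinates, the first term contributes at most a constant times
$$\|\hat\beta-\beta\|_1\{\eta_n+x/(r\eta_n)\}\lesssim\varepsilon^2+sx/r.$$

For the second term, write $f_j=\int_0^{\|f\|}\{1(f_j>y)-1(f_j<-y)\}\,dy$. At height $y$, the two level sets consist of $n_y$ disjoint intervals, and $\int n_y\,dy\le\sum_j|\Delta f_j|\le2L$. By Lemma E.4 with a union bound over intervals, each interval $I$ contributes
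$$O\big(\varepsilon P\{a(T)\in I\}+(\log n+x)/(r\varepsilon)\big).$$
Summing and integrating gives $O(\varepsilon^2+x/(r\varepsilon))$, because $\varepsilon^3\ge\log n/q$.

Thus (3) holds with $x/r$ replaced by $x(s+1/\varepsilon)/r$. Its integral is still $O(\varepsilon^2)$. At $x=3\log(n\vee p)$ it is still $O(\eta_n)$, since $\eta_n\le\varepsilon$. These are the only uses of (3) in Appendix B, and the proof of (4) is unchanged. ∎

## E Proof of lemmas for Theorem 3.1

**Lemma E.1.** *With probability at least $1-re^{-r_0}$, we have $G^\circ\in\mathcal C$. Also $\sum_l\gamma_l\sqrt{K_l}\lesssim\sqrt r\,\varepsilon^2$, and in particular $K_0\lesssim r\varepsilon^2$.*

*Proof.* The function $Q(t)=P(X\le t,\delta=0)$ is continuous. Divide $(-\infty,\tau)$ into consecutive intervals of $Q$-mass $4r_0/r$ and one remainder of smaller mass. By Chernoff's bound, with the stated probability each full interval contains more than $r_0$ censored times. A cell contains at most $r_0$, so it contains no full interval. Its $Q$-mass is then at most $8r_0/r\le16\zeta$.

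On the other hand, the $Q$-mass of $[t_j,t_{j+1})$ is at least
$$P(t_j\le C<t_{j+1},\,T=\tau)\ge\{\kappa(t_{j+1})-\kappa(t_j)\}/M^2.$$
Hence $G^\circ\in\mathcal C$.

The vectors $(\kappa_j)$ are values at the points $j\zeta$ of $16M^2$-Lipschitz functions from $[0,2]$ to $[0,1]$. These functions have entropy $O(1/\gamma)$ at radius $\gamma$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). So $\log|\mathcal C_l|\le H_n(\gamma_l/4)+O(1/\gamma_l)$, and (B.3) gives
$$\sum_l\gamma_l\sqrt{K_l}\lesssim\int_0^\varepsilon\sqrt{H_n}+\sqrt\varepsilon+\sqrt r\,\varepsilon^2\lesssim\sqrt r\,\varepsilon^2.\qquad∎$$

**Lemma E.2.** *Condition on block 1 and suppose $G^\circ\in\mathcal C$. Let $R=\max_{j\le a(T)}|\hat G_j-G_j^\circ|$. With probability at least $1-e^{-r\varepsilon^2}$,*
$$E(\hat G_{a(T)}-G^\circ_{a(T)})^2\lesssim\varepsilon^2,\qquad ER^3\lesssim\varepsilon^2.$$

*Proof.* For $F\in\mathcal C$, write $\xi_F=\xi(F,G^\circ)$, $D=\log(F/G^\circ)$ and $d(F)^2=PD_A^2$. Since $\sum_{j<B}\bar D_j\Delta D_j=D_B^2/2$,
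$$\xi_F=\sum_{j<B}\bar D_j(N_j+\Delta\log G_j^\circ)+\tfrac14D_B^2.$$
Thus $\xi_F$ is bounded and is Lipschitz in $F$ for $\|\cdot\|$, with constants $O(1)$.

We have $\sum_j|\lambda_j+\Delta\log G^\circ_j|\lesssim\zeta$ and $|\Delta D_j|\lesssim\zeta$. Hence $\xi_F^*=\sum_j\bar D_je_j+D_A^2/4+O(\zeta)$. By (6), the sum has mean zero and second moment at most $E\sum_j\bar D_j^2N_j^*\le d(F)^2+O(\zeta)$. With (5), this yields
$$P\xi_F=d(F)^2/4+O(\zeta),\qquad P\xi_F^2\lesssim d(F)^2+\zeta.$$

Bernstein's inequality gives $|(\mathbb P_r-P)\xi_F|\lesssim\varepsilon d(F)+\varepsilon^2$ for each $F\in\mathcal C_0$, with failure probability $2e^{-K_0}$. For each pair $F\in\mathcal C_l$, $F'\in\mathcal C_{l-1}$ within distance $3\gamma_l$, Hoeffding's inequality gives
$$|(\mathbb P_r-P)(\xi_F-\xi_{F'})|\lesssim\gamma_l\sqrt{K_l/r},$$
with failure probability $2e^{-K_l}$. These probabilities sum to at most $e^{-r\varepsilon^2}$. Adding along the chain of approximations to $F$ and using Lemma E.1, we obtain
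$$\mathbb P_r\xi_F\ge d(F)^2/8-O(\varepsilon^2)\qquad\text{for all }F\in\mathcal C.$$
The definition of $\hat G$ and antisymmetry give
$$\mathbb P_r\xi_{\hat G}\le\sup_F\mathbb P_r\xi(G^\circ,F)+\varepsilon^2=\sup_F(-\mathbb P_r\xi_F)+\varepsilon^2\lesssim\varepsilon^2.$$
So $P(\hat G_A-G_A^\circ)^2\le d(\hat G)^2\lesssim\varepsilon^2$. The first claim follows from $P\{A=a(T)\mid T,\mathbf U\}\ge1/M$.

For the second claim, condition on $(T,\mathbf U)$ and let $j$ attain $R>0$.

- If $\hat G_j=G_j^\circ-R$, let $I=\{i:j\le i\le a(T),\ G_i^\circ\ge G_j^\circ-R/2\}$.
- If $\hat G_j=G_j^\circ+R$, let $I=\{i\le j:G_i^\circ\le G_j^\circ+R/2\}$.

By monotonicity, $|\hat G_i-G_i^\circ|\ge R/2$ on $I$. In the first case $G_j^\circ\ge R$, and in the second $G_j^\circ\le1-R$. The increments of $G^\circ$ are $O(\zeta)$, so in both cases $P(A\in I\mid T,\mathbf U)\ge R/2-O(\zeta)$. Therefore $ER^3/8\le P(\hat G_A-G_A^\circ)^2+O(\zeta)$. ∎

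The last two lemmas hold for any nonincreasing array $\hat G$ with values in $[1/M,1]$. They hold for any finite dictionary of pairs $\pm\rho$ with equal weights, $\rho_0=0$, $\|\rho\|\le1$ and total weight at most $1/2$.

**Lemma E.3.** *If $m\in\mathcal M$ and $\rho_0=0$, then $|\ell_\rho(m,t)|\le\max_j|\rho_j|$. The minimum of (2) is at most $\sum_\pi w_\pi^{(i)}$.*

*Proof.* Fix $\mathbf u$ and write $a=a(t)$. Let $y_j=m_j$ for $j<a$ and $y_j=t$ for $j\ge a$. Summation by parts gives
$$4M\,\ell_\rho(m,t)=\sum_{j=1}^J\rho_j(y_j-y_{j-1}).\tag{11}$$
The variation of $(y_j)$ is at most $4M$, which proves the first claim.

Let $t$ have a finitely supported law $\nu$ on $[-M,\tau]$. Choose $m_j=E_\nu[t\mid a>j]$, with $m_j=M$ if the conditioning event is null. Then $m\in\mathcal M$, and $(y_j)$ is a martingale under $\nu$. Its $j$th increment vanishes on $\{a<j\}$, and $y_{j-1}$ is the conditional mean of $y_j$ on $\{a\ge j\}$. Hence
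$$E_\nu(y_j-y_{j-1})^2\le E_\nu[(y_j-m_j)^21(a\ge j)]\le4M^2\nu(a=j).$$
By (11), $E_\nu\ell_\rho=0$ and $E_\nu\ell_\rho^2\le E_\nu\rho_a^2/4$. For every $m\in\mathcal M$ we also have
$$|\Gamma_\rho|\le\tfrac12,\qquad\Gamma_\rho^2\le(2\ell_\rho^2+\rho_a^2)/12.\tag{12}$$
Using $e^y\le1+y+y^2$ for $|y|\le1$,
$$E_\nu e^{\Gamma_\rho}\le1-\tfrac18E_\nu\rho_a^2+\tfrac18E_\nu\rho_a^2=1.$$
The same $m$ minimizes $E_\nu\mathcal V(\cdot,t)$ over all vectors. Hoeffding's lemma therefore gives $E_\nu e^{\Gamma_{\rm v}}\le e^{1/(2r)-1/r}\le1$.

The function $E_\nu\sum_\pi w_\pi^{(i)}e^{\Gamma_\pi}$ is affine in $\nu$, and is continuous and convex in $m$ on the compact convex set $\mathcal M$. For such a function, $\min_m\sup_\nu=\sup_\nu\min_m$ (Fan, 1953). This proves the second claim. ∎

**Lemma E.4.** *Condition on blocks 1 and 2, and let $x>0$. For each dictionary entry, with probability at least $1-2e^{-x}$,*
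$$|P[\omega\ell_\rho(\bar m,X)]|+\tfrac12P[\omega\ell_\rho(\bar m,X)^2]\le\tfrac54P[\omega\rho_A^2]+\frac{6\log(1/w_\rho)+12x}{r}.$$
*With probability at least $1-e^{-x}$,*
$$P[\omega\{\mathcal V(\bar m,X)-\mathcal V(h,X)\}]\le(2+\sqrt{2x})/\sqrt r.$$

*Proof.* Since $e^{\omega y}\le1-\omega+\omega e^y$, Lemma E.3 shows that the total weight never increases. It starts below one. Writing $g_i=\omega_i\Gamma_\pi(m^{(i)}(\mathbf U_i),X_i,\mathbf U_i)$, we conclude that for every $\pi$,
$$\sum_{i\le r}g_i\le\log(1/w_\pi).\tag{13}$$

Take $\pi=\rho$, and let $E_{i-1}$ denote expectation given the past. Then
$$E_{i-1}e^{-g_i/2}\le\exp\{-\tfrac12E_{i-1}(g_i-g_i^2/2)\}.$$
Markov's inequality for the resulting supermartingale and (13) give, with probability at least $1-e^{-x}$,
$$\sum_iE_{i-1}(g_i-g_i^2/2)\le\log(1/w_\rho)+2x.$$
By (12), $6(g_i-g_i^2/2)\ge\omega_i(\ell_\rho+\ell_\rho^2/2-5\rho_A^2/4)$, evaluated at $m^{(i)}$ and the $i$th observation. The right side is convex in $m$, so Jensen's inequality passes the bound to $\bar m$. Applying this to $\rho$ and $-\rho$ proves the first claim.

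For $\pi=\mathrm v$, (13) gives $\sum_i\omega_i\{\mathcal V(m^{(i)},X_i)-\mathcal V(h,X_i)\}\le2\sqrt r$. The summands lie in $[-1,1]$. The Azuma–Hoeffding inequality and convexity of $\mathcal V$ prove the second claim. ∎
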